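# ON THE DESIGN-CONSISTENCY AND ASYMPTOTIC NORMALITY OF CORRECTED HIERARCHICAL BAYES ESTIMATORS IN LOGISTIC MODELS WITH ARBITRARILY MANY RANDOM EFFECTS

Claude

*Autonomous unpublished manuscript*

We correct the hierarchical Bayes estimator of a finite population proportion by a weighted sum of its leave-one-out residuals. The working model is logistic, with normal random effects of any number and correlation, and its linear predictors have bounded prior means and variances. The population is fixed and arbitrary, and the design is Poisson with bounded relative weights. With a fixed number of variance components on a bounded logarithmic range, the design error is of order $n^{-1/2}$ for every hyperprior. The studentized estimator is asymptotically normal if its variance is nondegenerate and the posterior of these components concentrates. A tempered plug-in version needs no such concentration. For general hyperparameters, design-consistency holds when their metric entropy is $o(n)$, and it can fail at any positive multiple of $n$.

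**1. Introduction.** Lahiri and Mukherjee [16] asked how a Bayes estimator of a finite population mean, in the tradition of Ericson [10], can be protected against the failure of a nonnormal model. They found the limit of the estimator when one parameter governs a stratum with a large sample, and exchanged that limit for a design-based estimator. They compared measures of uncertainty by simulation and left multi-stage sampling open.

Their argument needs the data to overwhelm the prior. This does not happen in many of the models used for binary survey data, such as those of [13] and [15], where the number of random effects can be comparable to the sample size. The prior then matters even in the limit, and the Bayes estimator can be inconsistent under a self-weighting design. We give a design-based theory for such models. None of our bounds depends on the number of random effects, on their correlations or on the population values.

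In Section 2 we correct the Bayes estimator by its leave-one-out residuals and bound all moments of the error for known hyperparameters. The form of the correction and its unbiasedness are not new; see Wu and Gagnon-Bartsch [23] and Sanguiao Sande and Zhang [22]. Unbiasedness, however, gives neither consistency nor confidence intervals. For logistic models of fixed dimension, see Firth and Bennett [12]. For linear adjustment, including many covariates, see [1, 6, 17, 18]. An, Dagdoug, Haziza and Tillé [3] obtain intervals for cross-fitted learners under a wider class of designs, assuming that the fitted predictions converge to nonrandom ones. That assumption generally fails when each random effect is informed by only a few sampled units, and we do not make it.

In Section 3 the hyperparameters are unknown, so that the posterior need not be log-concave. Under Poisson sampling, with bounded relative weights and bounded prior means and variances, we prove the rate $n^{-1/2}$ for finitely many regular variance parameters. We also show that entropy $o(n)$ is the exact order of size of the hyperparameter set that guarantees design-consistency.

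In Section 4 we study a measure of uncertainty computed from the posterior, and prove central limit theorems when the variance is nondegenerate. Section 5 gives weaker results, for known hyperparameters, on multi-stage designs and other exponential families. All proofs are in the Appendix. They start from the Brascamp–Lieb inequality [7]; for related work on log-concave Gibbs measures and high-dimensional posteriors, see [4] and [21].

**2. The corrected Bayes estimator and its limiting behavior.** Let $Y_1,\dots,Y_N\in\{0,1\}$ be fixed, with mean $\overline Y$, and put $\sigma(t)=e^t/(1+e^t)$. The working model is

$$Y_i\mid\theta\ \overset{\rm ind}{\sim}\ \text{Bernoulli}\{\sigma(\theta_i)\},\qquad \theta\mid\gamma\sim N(m_\gamma,\Sigma_\gamma),\qquad \gamma\sim\lambda, \tag{2.1}$$

where $\lambda$ is a probability distribution on a set $\Gamma$. The matrix $\Sigma_\gamma$ may be singular. It can represent regression coefficients with normal priors together with nested, crossed or spatial effects. The model serves only to construct estimators.

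Let $s$ be the sample, $y_s$ the observations, $I_i$ the indicator of $i\in s$, and $\pi_i=E_dI_i$, where $E_d$ is design expectation. Put $n=\sum\pi_i\ge2$ and $w_i=\pi_i^{-1}-1$. We use the following conditions.

(D) The $I_i$ are independent, and $\pi_i\ge n/(KN)$ for all $i$.

(R.1) $(\Sigma_\gamma)_{ii}\le\tau^2$ for all $i$ and $\gamma$.

(R.2) $|(m_\gamma)_i|\le\tau$ for all $i$ and $\gamma$.

Unless stated otherwise, constants $C$ depend only on $K$, $\tau$, the integer $k$ of Section 3 and the orders of the moments or differences involved. In limits these are fixed, $n\to\infty$, and everything else may vary with $n$.

The hierarchical Bayes estimator is $\widehat Y^{\rm HB}=E(\overline Y\mid y_s)$. In contrast to the examples of [16], it need not approach the sample mean.

EXAMPLE 2.1. On half of the population let $\theta_i=\beta$ and $Y_i=1$. On the other half let $\theta_i=\beta+u_i$ and $Y_i=0$. Here $\beta$ and the $u_i$ are independent standard normal variables, and $\pi_i=1/2$. Put $F(\beta)=E\sigma(\beta+u_1)$, the expectation being over a standard normal $u_1$. The posterior of $\beta$ concentrates at the maximizer $\beta^*$ of the concave function $\log\sigma+\log(1-F)$. Its derivative at zero is $1/2-2F'(0)>0$, so $\beta^*>0$. Hence
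$$\widehat Y^{\rm HB}\to\{1+\sigma(\beta^*)+F(\beta^*)\}/4>1/2=\overline Y.$$

Define the residuals $e_i=Y_i-E(Y_i\mid y_{s\setminus i})$ and the corrected estimator

$$\widehat Y=\widehat Y^{\rm HB}+\frac1N\sum_{i\in s}w_ie_i. \tag{2.2}$$

The residuals are functionals of the full posterior, by the identity of Gelfand, Dey and Chang [14]. Put $\varepsilon_i=2Y_i-1$ and $L_i=\sigma(\varepsilon_i\theta_i)$. For $i,j\in s$, let
$$p_i=1/E(L_i^{-1}\mid y_s),\qquad c_{ij}=p_ip_j\operatorname{Cov}(L_i^{-1},L_j^{-1}\mid y_s).$$
Then $e_i=\varepsilon_i(1-p_i)$. Our measure of uncertainty is

$$\widehat V=\frac1{N^2}\Big\{\sum_{i\in s}\frac{w_ie_i^2}{\pi_i}+\sum_{i\ne j\in s}w_iw_j\varepsilon_i\varepsilon_jp_ip_j\Big(\frac{c_{ij}}{1+c_{ij}}\Big)^2\Big\}. \tag{2.3}$$

LEMMA 2.1. *Under* (D), *for every prior,* $E_d\widehat Y=\overline Y$ *and*
$$E_d\widehat V=\operatorname{Var}_d\widehat Y\ \ge\ N^{-2}\sum_{i=1}^Nw_i(E_d|e_i|)^2.$$

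We write $\widehat Y_\gamma$, $\widehat V_\gamma$, $e_i^\gamma$ and $p_i^\gamma$ when the posterior is taken conditionally on $\gamma$.

THEOREM 2.1. *Under* (D) *and* (R.1), *for every $\gamma$ and every even integer $r\ge2$,*
$$\operatorname{Var}_d\widehat Y_\gamma\le\frac C{n^2}E_d\sum_{i\in s}(e_i^\gamma)^2,\qquad E_d(\widehat Y_\gamma-\overline Y)^r\le Cn^{-r/2}.$$

Thus a wrong model does not change the usual rate, while accurate predictions still give a small variance.

**3. The hierarchical estimator and its limiting behavior.** We first consider finitely many variance parameters.

(R.3) $\Gamma=[0,1]^k$, the mean $m_\gamma$ does not depend on $\gamma$, and $\Sigma_\gamma$ is continuously differentiable, with $-\tau\Sigma_\gamma\preceq\partial\Sigma_\gamma/\partial\gamma_a\preceq\tau\Sigma_\gamma$ for each $a$.

This holds for $\Sigma_\gamma=\Sigma_0+\sum_{a=1}^ke^{\tau\gamma_a}\Sigma_a$ with any nonnegative definite matrices $\Sigma_a$.

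THEOREM 3.1. *Under* (D) *and* (R.1)–(R.3), *for every hyperprior $\lambda$,*
$$E_d|\widehat Y-\overline Y|\le Cn^{-1/2}.$$
*Moreover,* $E_d\sup_\gamma|\widehat Y_\gamma-\overline Y|^r\le Cn^{-r/2}$ *for every even $r$.*

REMARK 3.1. The correction in (2.2) therefore estimates the realized error $\overline Y-\widehat Y^{\rm HB}$ to order $n^{-1/2}$. In particular, the uncorrected estimator is design-consistent if and only if this observable correction tends to zero in probability.

For a general set $\Gamma$, let $\operatorname{dist}(\gamma,\gamma')$ be the largest absolute entry of $m_\gamma-m_{\gamma'}$ and $\Sigma_\gamma-\Sigma_{\gamma'}$. Let $M$ be the smallest size of an $n^{-3}$-net in $\Gamma$.

THEOREM 3.2. *Assume* (D) *and* (R.1).

(i) *For every even $r$,* $E_d|\widehat Y-\overline Y|\le CM^{1/r}n^{-1/2}$.

(ii) *If* (R.2) *holds and* $\log M=o(n)$, *then* $E_d|\widehat Y-\overline Y|\to0$, *uniformly over populations and hyperpriors.*

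(iii) *For every $c>0$ there are populations and models satisfying* (R.1) *and* (R.2), *with $\tau=\log3$, $\pi_i=1/2$ and $\log M\le cn$, for which $\widehat Y$ is not design-consistent.*

REMARK 3.2. When $M$ is polynomial in $n$, part (i) gives the rate $n^{-1/2+\delta}$ for every $\delta>0$. This covers finitely many bounded variance components that may vanish. The theorems use absolute error for a reason: the proof of (iii) shows that the mean squared error can be as large as a multiple of $n^{-1/2}$ when $M=2$.

**4. Uncertainty measures.** The first sum in (2.3) is the familiar variance estimator for a difference estimator. The second accounts for the influence of the sampled units on each other's predictions. Put $v(\gamma)=\operatorname{Var}_d\widehat Y_\gamma$.

THEOREM 4.1. *Assume* (D), (R.1), (R.2) *and* $nv(\gamma)\ge c>0$. *Then*
$$d_W\Big(\frac{\widehat Y_\gamma-\overline Y}{\sqrt{v(\gamma)}},N(0,1)\Big)+E_d\Big|\frac{\widehat V_\gamma}{v(\gamma)}-1\Big|\le\frac C{\sqrt{\log n}},$$
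*where $d_W$ is the Wasserstein distance of order one and $C$ also depends on $c$.*

By Lemma 2.1, the variance condition holds if the $w_i$ are of order $N/n$ and the mean absolute prediction error stays away from zero. The logarithm comes from observations with very small $p_i$. If the $p_i$ are bounded away from zero, the same proof gives $Cn^{-1/2}$.

THEOREM 4.2. *Assume* (D) *and* (R.1)–(R.3). *In* (i) *and* (ii), *let $\gamma^*$ be a nonrandom sequence with* $\liminf nv(\gamma^*)>0$.

(i) *If $\hat\gamma\in\Gamma$ and $\hat\gamma-\gamma^*\to0$ in design probability, then*
$$(\widehat Y_{\hat\gamma}-\overline Y)/\widehat V_{\hat\gamma}^{1/2}\Rightarrow N(0,1).$$

(ii) *If $E(|\gamma-\gamma^*|\mid y_s)\to0$ in design probability and $\hat\gamma=E(\gamma\mid y_s)$, then*
$$(\widehat Y-\overline Y)/\widehat V_{\hat\gamma}^{1/2}\Rightarrow N(0,1).$$

(iii) *Let $Z_\gamma(s)$ be the marginal likelihood, and let $\hat\gamma$ be the mean of the distribution proportional to $Z_\gamma(s)^{n^{-4/5}}\lambda(d\gamma)$. For every sequence of populations and hyperpriors, there is a nonrandom $\gamma^*$ such that $\hat\gamma-\gamma^*\to0$ in design probability.*

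With $\hat\gamma$ as in (iii), the normal interval based on $\widehat Y_{\hat\gamma}$ and $\widehat V_{\hat\gamma}$ has asymptotically exact design coverage. The only condition on the population is $\liminf n\inf_\gamma v(\gamma)>0$.

**5. Multi-stage designs and other likelihoods.** Divide the population into blocks $U_h$ whose samples $s_h$ are independent, possibly empty, and of size at most $b$. Sampling within a block is arbitrary, and we retain the bound $\pi_i\ge n/(KN)$. The blocks may be strata with a few sampled clusters each, or clusters chosen by Poisson sampling and then subsampled. For $i\in U_h$ put $\tilde Y_i=E(Y_i\mid y_{s\setminus s_h})$, and define
$$\widetilde Y=\frac1N\sum_{i=1}^N\{\tilde Y_i+I_i(Y_i-\tilde Y_i)/\pi_i\}.$$
This equals (2.2) when each block is one unit.

THEOREM 5.1. *The estimator $\widetilde Y$ is design-unbiased, and the following hold with constants that also depend on $b$.*

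(i) *In model* (2.1) *with known $\gamma$, conditions* (R.1) *and* (R.2) *imply* $\operatorname{Var}_d\widetilde Y\le C/\log n$.

(ii) *Suppose instead that the likelihood is $\exp[\phi^{-1}\{y\theta-\psi(\theta)\}+\rho(y,\phi)]$, with $\phi$ known and $\psi''>0$, and that $|Y_i|\le B$. Let the prior be log-concave on $\Theta^N$, where $\Theta$ is a compact interval interior to the natural parameter space. Then $\operatorname{Var}_d\widetilde Y\le C/n$, where $C$ also depends on the family, $B$ and $\Theta$.*

**6. Concluding remarks.** In the logistic model, the validity of the correction is limited by the size of the hyperparameter set and not by the number of random effects. Several restrictions remain. We do not cover hyperpriors that violate (R.1), and our constants grow quickly with $\tau$. The central limit theorems are proved only for binary data and Poisson sampling.

Simple random sampling is Poisson sampling conditioned on an event of probability at least $c\,n^{-1/2}$. For that design, the second bound of Theorem 3.1 gives every plug-in estimator $\widehat Y_{\hat\gamma}$ the rate $n^{-1/2+\delta}$, but we have no limit law. Finally, $\widehat V$ is not guaranteed to be positive, and its small-sample behavior has not been studied here.

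## APPENDIX

**Proof of Lemma 2.1.** Put $\Delta_if(s)=f(s)-f(s\setminus i)$ and $\Delta_B=\prod_{j\in B}\Delta_j$. Let
$$\zeta_i=\frac nN\Big(\frac{I_i}{\pi_i}-1\Big),\qquad \omega_i=\frac{nw_i}N,\qquad \omega_i'=\frac n{N\pi_i}.$$
All three are bounded by $K$ in absolute value. For a family $g=(g_i)$ in which $g_i$ does not depend on $I_i$, put $D(g)=\sum_i\zeta_ig_i$. Then $n(\widehat Y-\overline Y)=D(e)$. Averaging over $I_i$ gives the first of the identities

$$E_d\{D(g)f\}=E_d\sum_{i\in s}\omega_ig_i\Delta_if,\qquad \Delta_iD(g)=I_i\omega_i'g_i+D(\Delta_ig), \tag{A.1}$$

and the second is immediate. Hence $E_dD(g)=0$. Applying the first identity twice gives

$$E_dD(g)^2=E_dV(g),\qquad V(g)=\sum_{i\in s}\omega_i\omega_i'g_i^2+\sum_{i\ne j\in s}\omega_i\omega_j\,\Delta_jg_i\,\Delta_ig_j. \tag{A.2}$$

Let $Z(s)$ be the prior mean of $\prod_{i\in s}L_i$. For every population unit put $p_i(s)=Z(s\cup i)/Z(s\setminus i)$, so that $e_i=\varepsilon_i(1-p_i)$. Write $\langle\cdot\rangle$ for posterior expectation. For $i\in s$ let $a_i=p_i/L_i$, and let $a_B=\prod_{j\in B}a_j$. Then $\langle a_i\rangle=1$ and $c_{ij}=\operatorname{Cov}(a_i,a_j)$. For $B\subset s\setminus i$,

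$$p_i(s\setminus B)=p_i\langle a_B\rangle/\langle a_{B\cup i}\rangle. \tag{A.3}$$

In particular $\Delta_jp_i=p_ic_{ij}/(1+c_{ij})$, so $V(e)=n^2\widehat V$.

The $\zeta_i$ are orthogonal, $E_d\{D(e)\zeta_i\}=E_d\zeta_i^2\,E_de_i$, and $e_i$ has constant sign. Bessel's inequality gives the lower bound. $\square$

**Posterior inequalities.** Fix $\gamma$ and $s$, and assume (R.1). Write $x_i=\varepsilon_i\theta_i=\mu_i+u_i\cdot z$, where $z$ is standard normal under the prior and $|u_i|\le\tau$. The negative log density of the posterior $\nu_s$ of $z$ has Hessian
$$\mathsf H=I+\sum_{i\in s}W_iu_iu_i^{\mathsf T},\qquad W_i=L_i(1-L_i).$$
The Brascamp–Lieb inequality states that $\operatorname{Var}f\le\langle\nabla f^{\mathsf T}\mathsf H^{-1}\nabla f\rangle$. If $G$ has rows $u_i$, $i\in s$, then $\mathsf H^{-1}\preceq I$ and $G\mathsf H^{-1}G^{\mathsf T}\preceq\operatorname{diag}(W_i^{-1})$. This gives the case $q=2$ of

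$$\|f-\langle f\rangle\|_q\le C\,\big\||\nabla f|\big\|_q,\qquad \|f-\langle f\rangle\|_q^2\le C\Big\|\sum_{i\in s}(\partial_if)^2/W_i\Big\|_{q/2}. \tag{A.4}$$

In the second inequality, $f$ is a function of $x_s$ and $\partial_i=\partial/\partial x_i$. The cases $q=4,8,\dots$ follow in turn by applying the variance inequality to $|f-\langle f\rangle|^{q/2}$ and using Hölder's inequality.

The first variance bound also holds for linear tilts of $\nu_s$. Therefore $\langle e^{t(x_i-\langle x_i\rangle)}\rangle\le e^{t^2\tau^2/2}$. Since
$$a_i=p_i+(1-p_i)e^{-x_i}/\langle e^{-x_i}\rangle,$$
all positive and negative moments of $a_i$ are bounded, and $\operatorname{Var}a_i\le Ce_i^2$. In particular $C^{-1}\le\langle a_B\rangle\le C$ for sets $B$ of bounded size. For $X_i=p_i^{1/2}a_i$, a direct calculation gives

$$(\partial_iX_i)^2/W_i=(a_i-p_i)a_i^2\le a_i^3. \tag{A.5}$$

Under (R.2), Jensen's inequality gives
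$$\operatorname{KL}(\nu_s\|\nu_\emptyset)+\sum_{i\in s}\langle-\log L_i\rangle=-\log Z(s)\le C|s|.$$
Also $|\langle z\rangle|^2\le2\operatorname{KL}(\nu_s\|\nu_\emptyset)$, and
$$\log(1/p_i)\le\tau^2/2+\log(1+e^{-\langle x_i\rangle})\le\tau^2/2+\langle-\log L_i\rangle.$$
Thus (R.1) and (R.2) imply

$$|\langle z\rangle|^2\le C|s|,\qquad \sum_{i\in s}\log(1/p_i)\le C|s|,\qquad \max_{i\in s}\log(1/p_i)\le C|s|^{1/2}. \tag{A.6}$$

Let $\kappa$ denote a joint posterior cumulant.

LEMMA A.1. *Let $l\ge1$ and $d\ge0$, and suppose all moments of $f_1,\dots,f_l$ are bounded by constants. Then*
$$\sum_{j_1,\dots,j_d\in s}p_{j_1}\cdots p_{j_d}\,\kappa(f_1,\dots,f_l,a_{j_1},\dots,a_{j_d})^2\le C.$$
*For $l=1$ and $d\ge1$, the sum is at most $C\operatorname{Var}f_1$ for every square integrable $f_1$.*

PROOF. We iterate (A.4) on polynomials, in the manner of [2]. Let $P_{j_1\dots j_d}$ be the derivative of the formal series $e^{t\cdot X}/\langle e^{t\cdot X}\rangle$ with respect to $t_{j_1},\dots,t_{j_d}$ at zero. For $d\ge1$ it has mean zero, and
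$$\langle fP_{j_1\dots j_d}\rangle=\kappa(f,X_{j_1},\dots,X_{j_d}).$$
For a symmetric array $T$ with Euclidean norm $|T|$, put $P_T=\sum T_{j_1\dots j_d}P_{j_1\dots j_d}$. Then $\partial P_T/\partial X_i=d\,P_{T(i,\cdot)}$. By (A.4), (A.5) and induction on $d$,
$$\|P_T\|_q^2\le C\sum_i\|a_i^3\|_q\,\|P_{T(i,\cdot)}\|_{2q}^2\le C|T|^2.$$
Duality proves the case $l=1$. For larger $l$, use induction and the product formula
$$\kappa(f_1f_2,R)=\kappa(f_1,f_2,R)+\sum_{R'\subset R}\kappa(f_1,R')\,\kappa(f_2,R\setminus R'),$$
where $R$ lists the remaining arguments. $\square$

A *partial sum* of a function of several indices in $s$ is a sum over some of them, possibly none or all. Each summed index $j$ carries the weight $p_j$, and the other indices are held fixed. A dot denotes $\partial/\partial\gamma_a$.

LEMMA A.2. *For distinct $i,j_1,\dots,j_d\in s$, put $B=\{j_1,\dots,j_d\}$.*

(i) *Every partial sum of $(\Delta_Bp_i/p_i)^2$ is at most $C|s|$. It is at most $C$ if some index is held fixed.*

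(ii) *Under* (R.2) *and* (R.3), *every partial sum of $(\Delta_B\dot p_i/p_i)^2$ is at most $C|s|$.*

PROOF. Part (i) is trivial for $d=0$. Otherwise put $E=B\cup i$. By (A.3),
$$\Delta_Bp_i/p_i=\sum_{B'\subset B}(-1)^{|B'|}\langle a_{B'}\rangle/\langle a_{B'\cup i}\rangle.$$
The common denominator is bounded below. The numerator is a fixed polynomial in the cumulants $\kappa_A=\kappa(a_j:j\in A)$, where $A\subset E$ and $|A|\ge2$.

Split $E$ into two nonempty parts, and formally set to zero all cumulants that meet both. The moments then factor. Each ratio is free of the part that does not contain $i$, so the alternating sum vanishes. Hence the sets $A$ in each monomial of the numerator form a connected cover of $E$.

If some index is fixed, order these sets so that each contains a fixed index or meets an earlier set. Sum the squared monomial in reverse order, each time over the indices that first appear in the current set. Lemma A.1 bounds each step by $C$. Summing over the last index costs at most $|s|$. This proves (i).

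For (ii), let $S$ be the prior covariance of $x_s$. By (R.3), its range does not depend on $\gamma$. On that range, the derivative of the log prior density is, up to a constant,
$$Q=\tfrac12z^{\mathsf T}G^{\mathsf T}S^+\dot SS^+Gz.$$
By (R.3), $|\nabla Q|\le\tau|\Pi z|$, where $\Pi$ projects on the row space of $G$. By (A.6) and $\operatorname{Cov}z\preceq I$, we have $\langle|\Pi z|^2\rangle\le C|s|$. Applying (A.4) first to $|\Pi z|$ and then to $Q$ shows that $(Q-\langle Q\rangle)/|s|^{1/2}$ has bounded moments.

Differentiating under the integral gives
$$\dot p_j=-p_j\kappa(Q,a_j),\qquad \dot\kappa_A=\kappa(Q,(a_j)_{j\in A})-\kappa_A\sum_{j\in A}\kappa(Q,a_j).$$
So $\Delta_B\dot p_i/p_i$ is a sum of boundedly many products of cumulants, with bounded coefficients. Each product is a connected cover of $E\cup\{Q\}$ and contains $Q$ once. Repeat the summation above with $Q$ in the role of a fixed index. $\square$

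The next lemma is a variant of Finner's inequality [11] in which a variable may occur more than twice. We use the standard entropy method for such inequalities.

LEMMA A.3. *Let $E_1,\dots,E_r$ be subsets of a finite set $J$ of variables ranging over $s$, with each variable in at least two of them. Let $t_\alpha\ge0$ depend only on the variables in $E_\alpha$, and suppose every partial sum of $t_\alpha^2$ is at most one. Then the weighted sum of $\prod_\alpha t_\alpha$ over all variables is at most one.*

PROOF. Call this sum $S$, and suppose $S>0$. Normalize its terms to a distribution $\nu$, with marginals $\nu_A$. Let $p^A$ be the product of the weights of the variables in $A$, and put
$$\mathcal H(A)=-E_\nu\log(\nu_A/p^A).$$
This is Shannon entropy plus an additive set function, so it is submodular. Also $\log S=\mathcal H(J)+\sum_\alpha E_\nu\log t_\alpha$.

Let $A$ minimize $\mathcal H$, so that $\mathcal H(A)\le\mathcal H(\emptyset)=0$. The function $\mathcal H'(E)=\mathcal H(E\cup A)-\mathcal H(A)$ is nonnegative and submodular. Jensen's inequality, conditionally on the variables in $E_\alpha\cap A$, gives
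$$-2E_\nu\log t_\alpha\ge\mathcal H(E_\alpha)-\mathcal H(E_\alpha\cap A)\ge\mathcal H'(E_\alpha).$$
Replacing two incomparable sets by their union and intersection does not increase $\sum\mathcal H'(E_\alpha)$. Repeating this produces a chain whose two largest members equal $J$. Thus $\sum\mathcal H'(E_\alpha)\ge2\mathcal H'(J)\ge2\mathcal H(J)$, and $\log S\le0$. $\square$

**Proof of Theorem 2.1.** By Lemma A.1,
$$\sum_{i,j}p_ip_jc_{ij}^2\le C\sum_i\operatorname{Var}a_i\le C\sum_ie_i^2.$$
This and (A.2) give the variance bound.

Next fix numbers $|v_i|\le1$. Let $g_i=v_ip_i$ or, under (R.2) and (R.3), let $g_i=v_i\dot p_i$. We claim that

$$E_dD(g)^r\le Cn^{r/2}. \tag{A.7}$$

For $d\ge1$ and $\beta=\omega_j(-n/N)^{d-1}$, averaging over $I_j$ gives
$$E_d(\zeta_j^df)=E_d[I_j\{(\omega_j^d-\beta)f+\beta\Delta_jf\}].$$
The first coefficient vanishes when $d=1$. Expand $D(g)^r$, and consider a tuple $(i_1,\dots,i_r)$ whose set of distinct values is $J$. Its expectation is a bounded linear combination of terms
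$$E_d\Big[1\{J\subset s\}\,\Delta_{J'}\prod_\alpha g_{i_\alpha}\Big],$$
where $J'\subset J$ contains every index that occurs only once.

The rule $\Delta(ff')=f\Delta f'+f'\Delta f-\Delta f\,\Delta f'$ turns the difference into a sum of terms $\pm\prod_\alpha\Delta_{B_\alpha}g_{i_\alpha}$ with $\bigcup B_\alpha=J'$. Terms with $i_\alpha\in B_\alpha$ vanish. In the others, each index belongs to at least two of the sets $E_\alpha=B_\alpha\cup i_\alpha$.

Now $\prod_\alpha p_{i_\alpha}\le\prod_{j\in J}p_j$. By Lemma A.2, Lemma A.3 applies to
$$t_\alpha=|\Delta_{B_\alpha}g_{i_\alpha}|\big/\{p_{i_\alpha}(C|s|)^{1/2}\},$$
extended by zero to repeated indices. Each of the boundedly many patterns therefore contributes at most $CE_d|s|^{r/2}\le Cn^{r/2}$. This proves (A.7).

Finally $D(e)=D(\varepsilon)-D(\varepsilon p)$, and Rosenthal's inequality handles $D(\varepsilon)$. $\square$

**Proof of Theorem 3.1.** Let $\widetilde E$ average over $\gamma$ given $y_s$, and let $p_i$ and $e_i$ refer to the full hierarchy. For $i\notin s$, we have $p_i=\widetilde Ep_i^\gamma$. For $i\in s$, $p_i$ is the mean of $p_i^\gamma$ given $y_{s\setminus i}$, and observing $Y_i$ reweights that distribution by $p_i^\gamma$. Hence $\delta_i=\widetilde Ep_i^\gamma-p_i\ge0$. Now
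$$D(e)-\widetilde ED(e^\gamma)=\sum_{i\in s}\omega_i\varepsilon_i\delta_i,\qquad \widetilde ED(p^\gamma)-D(p)=\sum_{i\in s}\omega_i\delta_i.$$
Since $E_dD(p)=0$, every hierarchy satisfies

$$E_d|D(e)-\widetilde ED(e^\gamma)|\le E_d\widetilde ED(p^\gamma). \tag{A.8}$$

For even $r\ge2k$, Morrey's inequality bounds the Hölder constant of order $1/2$ of a function on $[0,1]^k$ by a multiple of the $L^r$ norm of its gradient. By (A.7), there is a random variable $R$ with $E_dR^r\le Cn^{r/2}$ such that, for all $\gamma,\gamma'$,

$$|D(e^\gamma)-D(e^{\gamma'})|+|D(p^\gamma)-D(p^{\gamma'})|\le R|\gamma-\gamma'|^{1/2}. \tag{A.9}$$

Together with the moment bounds at one value of $\gamma$, this bounds the suprema of $|D(e^\gamma)|$ and $|D(p^\gamma)|$ in $L^r$ by $Cn^{1/2}$. Now apply (A.8). $\square$

**Proof of Theorem 3.2(i).** The first and second partial derivatives of $\prod_{i\in s}L_i$ are bounded in absolute value by the product itself. Interpolating linearly between two means and covariance matrices, and using Gaussian integration by parts, we obtain

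$$|\log Z_\gamma(s)-\log Z_{\gamma'}(s)|\le2|s|^2\operatorname{dist}(\gamma,\gamma'). \tag{A.10}$$

Thus moving $\gamma$ to the net changes each $p_i^\gamma$ by at most $4(|s|+1)^2n^{-3}$. Since $\sum|\zeta_i|\le K|s|+n$, (A.8) gives

$$E_d|D(e)|\le Cn^{1/2}+E_d\max_{\rm net}|D(p^\gamma)|+E_d\max_{\rm net}|D(\varepsilon p^\gamma)|. \tag{A.11}$$

Now use (A.7). $\square$

**Proof of Theorem 3.2(ii).** Fix $\gamma$, numbers $|v_i|\le1$ and $\delta\in(0,1)$. We show that

$$P_d\{|D(vp)|>C\delta n\}\le4e^{-c_\delta n}, \tag{A.12}$$

where $c_\delta>0$ depends only on $\delta$, $K$ and $\tau$. This suffices, by (A.11), a union bound and $|D(vp)|\le K|s|+n$.

*Thinning.* Put each population unit independently in a set $F$ with probability $\xi\le1/2$, and let $t=s\setminus F$. The value $p_i(t)$ does not depend on whether $i\in F$. Hence
$$D^\circ:=\sum_i\zeta_iv_iE_Fp_i(t)=E_F\Big\{\xi^{-1}\sum_{i\in F}\zeta_iv_ip_i(t)\Big\}.$$
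Given $F$ and $t$, the summands are independent, centered and bounded by $K$, with total variance at most $Kn$. Jensen's inequality gives $E_de^{uD^\circ}\le\exp(Ku^2n/\xi^2)$ for $|u|\le\xi/K$. Therefore
$$P_d(|D^\circ|>\delta n)\le2\exp\{-\delta^2\xi^2n/(4K)\}.$$
With $d_i=|p_i(s)-p_i(t)|$, we also have

$$|D(vp)-D^\circ|\le KE_F\Big(\sum_{i\in s}d_i+\sum_{i\notin s}\pi_id_i\Big). \tag{A.13}$$

*Sampled units.* Put $H=\log Z(t)-\log Z(s)$, so that $\operatorname{KL}(\nu_s\|\nu_t)\le H$. By (A.6),
$$\frac{d}{d\xi}E_FH=(1-\xi)^{-1}E_F\sum_{i\in t}\log\{1/p_i(t)\}\le C|s|.$$
Thus $E_FH\le C\xi|s|$.

We use the following transport inequality [5, 8]. If $\nu'$ has density $e^{-U}$ with $U$ smooth and convex, then any $\nu$ can be coupled with $\nu'$ so that
$$E\{U(z)-U(z')-\nabla U(z')\cdot(z-z')\}\le\operatorname{KL}(\nu\|\nu').$$
For $\nu'=\nu_t$, each likelihood term in this cost is the divergence between two Bernoulli laws. Pinsker's inequality therefore gives a coupling of $z\sim\nu_s$ and $z'\sim\nu_t$ with

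$$\tfrac12E|z-z'|^2+2\sum_{i\in t}E(L_i-L_i')^2\le H. \tag{A.14}$$

For $i\in t$, put $a_i'=p_i(t)/L_i'$. Then $d_i=|E\{(L_i-L_i')a_ia_i'\}|\le C\|L_i-L_i'\|_2$. Consequently
$$E_F\sum_{i\in s}d_i=(1-\xi)^{-1}E_F\sum_{i\in t}d_i\le C\xi^{1/2}|s|.$$

*Unsampled units.* Let $\ell(a,u)$ be the distance from zero to the segment joining $a$ and $a+u$, and put
$$f(a,u)=\min\{1,\ |u|,\ (2-\delta\ell(a,u))_+\}.$$
This function is $\delta$-Lipschitz in $a$ and $1$-Lipschitz in $u$. If $|x-a|\le1/(2\delta)$, then

$$C_\delta^{-1}f(a,u)\le|\sigma(x+u)-\sigma(x)|\le f(a,u)+2\delta. \tag{A.15}$$

For the upper bound, either $\ell\le1/\delta$ and $f=\min(1,|u|)$, or the segment from $x$ to $x+u$ stays at least $1/(2\delta)$ from zero. For the lower bound, $f>0$ implies that this segment has a piece of length $\min(1,|u|)$ within $4/\delta$ of zero.

Choose $C_1$ so that (A.6) gives $|Ez'|\le C_1n^{1/2}$ whenever $|s|\le2n$. Define
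$$S=\sup_{|w|\le C_1\sqrt n,\ |w'|\le\delta\sqrt n}\ \sum_i(\pi_i-I_i)f(\mu_i+u_i\cdot w,\ u_i\cdot w').$$
We symmetrize and apply the vector contraction inequality [19]. It bounds the Rademacher average of Lipschitz functions of the pairs $(\delta u_i\cdot w,\ u_i\cdot w')$ by a constant times the sum of the averages of their two coordinates. Hence $E_dS\le C\delta n^{1/2}E_d|s|^{1/2}\le C\delta n$.

Changing $I_i$ changes $S$ by at most one. The associated martingale differences are therefore bounded by one and have conditional variances at most $\pi_i$. By Bernstein's inequality for martingales, $S\le C\delta n$ and $|s|\le2n$, except with probability at most $2e^{-\delta^2n/4}$.

On this event take $w=Ez'$ and $w'=z-z'$. We have $P\{|x_i'-Ex_i'|>1/(2\delta)\}\le4\tau^2\delta^2$ and $P(|w'|>\delta\sqrt n)\le2H/(\delta^2n)$. Apply the upper bound in (A.15), the bound on $S$, the lower bound in (A.15) and (A.14), in that order. This gives
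$$\sum_{i\notin s}\pi_id_i\le\sum_i\pi_iE|L_i-L_i'|\le C\delta n+2H/\delta^2+|s\setminus t|+C_\delta(nH)^{1/2}.$$
Average over $F$ and choose $\xi$ small in terms of $\delta$. The right side of (A.13) is then at most $C\delta n$, which proves (A.12). $\square$

**Proof of Theorem 3.2(iii).** The example is a version of Derrida's random energy model [9]. We may assume $c\le0.01$. Let $Y_i=1$ for all $i$, let $\Sigma_\gamma=0$, and let $\lambda$ be uniform on $M_0=\lfloor e^{cn}\rfloor$ mean vectors in $\{\pm\log3\}^N$. Then $L_i\in\{1/4,3/4\}$ and all terms of (2.3) are nonnegative. Hence $\widehat V$ is at least a constant times
$$N^{-2}\sum_{i\ne j\in s}\operatorname{Cov}(L_i^{-1},L_j^{-1}\mid y_s)^2.$$

Suppose two of the vectors have posterior probabilities at least $1/12$ and differ on at least $N/10$ sampled units. The covariance matrix then dominates $dd^{\mathsf T}/144$, where $d$ is the difference of their vectors $(L_i^{-1})_{i\in s}$. Its diagonal is bounded, so $\widehat V$ is bounded away from zero for large $N$.

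Choose the mean vectors independently and uniformly, and fix $s$ with $0.4N\le|s|\le0.6N$. The posterior weight of $\gamma$ is proportional to $3^{T_\gamma}$, where the $T_\gamma$ are independent Binomial$(|s|,1/2)$ variables. Put $b_j=P(T_\gamma=j)$, and let $h$ be the largest integer with $M_0P(T_\gamma\ge h)\ge1$.

By binomial large deviations, $(1/2+\delta)|s|\le h\le0.6|s|$ for some $\delta=\delta(c)>0$ and all large $N$. The ratio $b_{j-1}/b_j=j/(|s|-j+1)$ is at most $2$ for $j\le h+1$ and at least $1+\delta$ for $j>h$. Therefore
$$\delta/(1+\delta)\le M_0b_h\le2,\qquad M_0P(T_\gamma\ge h)\le3.$$

With probability bounded away from zero, exactly two of the $T_\gamma$ equal $h$ and the rest are smaller. Given this event, the total weight of the rest, relative to $3^h$, has mean at most
$$\{2+o(1)\}\sum_{j\ge1}(2/3)^j\le5.$$
It is thus at most $10$ with probability at least $1/2$. Independently, the positive coordinates of the two leaders in $s$ are independent uniform subsets of size $h$. These differ in at least $0.48|s|$ places on average, and so in at least $|s|/4$ places with probability at least $0.3$.

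Averaging over $s$, we find a fixed choice of vectors for which $E_d(\widehat Y-\overline Y)^2=E_d\widehat V$ stays away from zero. Since $|\widehat Y-\overline Y|\le1$, consistency fails. $\square$

For Remark 3.2, take two opposite mean vectors, each with $N/2$ positive entries. Their posterior probabilities tie with probability of order $N^{-1/2}$, and the same lower bound on $\widehat V$ applies.

**Proof of Theorem 4.1.** Fix $\gamma$ and define
$$\Lambda=\inf_{0<\eta\le1}\big[\eta^{-1}+\#\{i\in s:p_i<\eta\}\big].$$
Taking $\eta=(2+|s|)^{-1/2}$ and using (A.6) gives

$$E_d(\Lambda|s|)\le Cn^2/\log n. \tag{A.16}$$

Put $\varphi_d(c)=c/(1+c)^d$ for $d=1,2$, and $\kappa_{ijl}=\kappa(a_i,a_j,a_l)$. Call $\Psi_{ijl}$ *connected* if it is a fixed rational function of $c_{ij},c_{il},c_{jl},\kappa_{ijl}$ of the following kind. Its denominator is a product of mixed moments of $a_i,a_j,a_l$, and each monomial of its numerator is divisible by one of

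$$\kappa_{ijl},\qquad c_{ij}c_{il},\qquad c_{ij}c_{jl},\qquad c_{il}c_{jl}. \tag{A.17}$$

LEMMA A.4. *For connected $\Psi$ and every $v\in\mathbb R^s$,*
$$\sum_jp_j\Big\{\sum_{i\ne j}v_i\varphi_d(c_{ij})\Big\}^2+\sum_{j\ne l}p_jp_l\Big\{\sum_{i\ne j,l}v_i\Psi_{ijl}\Big\}^2\le C\Lambda|v|^2.$$

PROOF. Let $T_{ijl}$ be the sum of the absolute values of the four terms (A.17). Lemma A.1 gives $\sum_{j,l}p_jp_lT_{ijl}^2\le C$ for each $i$. By the triangle and Cauchy–Schwarz inequalities, the coordinates with $p_i<\eta$ contribute at most $C\#\{p_i<\eta\}|v|^2$. Also $\sum_lp_lT_{jjl}^2\le C$, so including the terms $i=j,l$ costs at most $C|v|^2$.

We may thus sum over all $i$, with $v$ supported on $s_\eta=\{i:p_i\ge\eta\}$. By (A.4) and (A.5), $\operatorname{Var}(\sum v_ia_i)\le C|v|^2/\eta$. Lemma A.1 now gives the bound $C|v|^2/\eta$ for $\Psi=\kappa_{ijl}$.

It also shows that the matrix $A=(p_j^{1/2}c_{ji})_{j\in s,\,i\in s_\eta}$ has squared operator norm at most $C/\eta$ and columns of bounded norm. The squared Frobenius norm of $A\operatorname{diag}(v)A^{\mathsf T}$ is therefore at most $C|v|^2/\eta$, which handles $c_{ij}c_{il}$. The last two terms of (A.17) are handled by the bounds on $|Av|^2$ and $\sum_lp_lc_{jl}^2$.

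Write a general $\Psi$ as a combination of the terms (A.17) with rational coefficients. Evaluate the coefficients at $c_{ij}=c_{il}=\kappa_{ijl}=0$. They become bounded and free of $i$, so the preceding bounds apply. The error is at most $CS_{ijl}T_{ijl}$, where $S_{ijl}=|c_{ij}|+|c_{il}|+|\kappa_{ijl}|$. Lemma A.1 gives $\sum_{i\in s_\eta}S_{ijl}^2\le C/\eta$. Hence
$$\sum_{j,l}p_jp_l\Big(\sum_i|v_i|S_{ijl}T_{ijl}\Big)^2\le\frac C\eta\sum_iv_i^2\sum_{j,l}p_jp_lT_{ijl}^2\le\frac{C|v|^2}\eta.$$
The first sum of the lemma is treated in the same way, using $\varphi_d(c)=c+O(c^2)$ and $S=T=|c_{ij}|$. $\square$

We now use Stein's method with the integration by parts formula (A.1), as in [20]. Write $D=D(e)$, $\varsigma^2=E_dD^2\ge cn$ and $\mathcal G=\sum_{i\in s}\omega_ie_i\Delta_iD$. Solutions $f$ of Stein's equation for $1$-Lipschitz test functions satisfy $|f'|\le1$ and $|f''|\le2$. Applying (A.1) to $f(D/\varsigma)$ and expanding to first order gives

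$$d_W\{D/\varsigma,N(0,1)\}\le\varsigma^{-2}E_d|\mathcal G-\varsigma^2|+K\varsigma^{-3}E_d\sum_i(\Delta_iD)^2. \tag{A.18}$$

Lemma A.2(i), with $i$ fixed, gives $|V(\Delta_ie)|\le CI_i$. By (A.1) and (A.2), the last term of (A.18) is at most $Cn^{-1/2}$.

Next, (A.1) and $e_i(s)=e_i(s\setminus j)+\Delta_je_i$ give
$$\mathcal G=V(e)+D(h),\qquad h_j=\sum_{i\in s\setminus j}\omega_i\,e_i(s\setminus j)\,\Delta_ie_j,$$
where $h_j$ does not depend on $I_j$. For $j\in s$,
$$h_j=-\varepsilon_jp_j\sum_{i\ne j}\omega_i\varepsilon_i\{\varphi_1(c_{ij})-p_i\varphi_2(c_{ij})\}.$$
For distinct $i,j,l\in s$, the splitting argument of Lemma A.2 shows that
$$\Delta_l\Delta_ip_j=p_j\Psi_{ijl},\qquad \Delta_l\{p_i(s\setminus j)\Delta_ip_j\}=p_ip_j\Psi'_{ijl},$$
with $\Psi$ and $\Psi'$ connected. The remaining term $i=l$ of $\Delta_lh_j$ is at most $Cp_j|c_{jl}|$ in absolute value. Lemma A.4 therefore gives
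$$|V(h)|\le C\sum_{j\in s}h_j^2+C\sum_{j\ne l\in s}\frac{p_l}{p_j}(\Delta_lh_j)^2\le C\Lambda|s|.$$

To bound the variance of $V(e)$, we use the Efron–Stein inequality in the form

$$\operatorname{Var}_df\le E_d\sum_{l\in s}(\Delta_lf)^2. \tag{A.19}$$

Expand $\Delta_lV(e)$ by the product rule. By Lemma A.2(i), the terms in which $l$ is a summation index, and those quadratic in $\Delta_l$, total $O(1)$. What remains has the form
$$\sum_{i\ne l}p_ib_i\varphi_1(c_{li})+\sum_{i\ne j;\ i,j\ne l}p_ip_jb_{ij}\Psi_{lij}.$$
Here $\Psi$ is connected, $|b_i|\le C$, $|b_{ij}|\le C|c_{ij}|$, and the $b$'s do not depend on $l$. The dual form of Lemma A.4 bounds the sum over $l$ of the squares by
$$C\Lambda\Big(\sum p_ib_i^2+\sum p_ip_jb_{ij}^2\Big)\le C\Lambda|s|.$$

Thus $E_dD(h)^2+\operatorname{Var}_dV(e)\le CE_d(\Lambda|s|)$. Since $E_dV(e)=\varsigma^2$, the theorem follows from (A.16) and (A.18). $\square$

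**Proof of Theorem 4.2.** Lemma A.2 and the Cauchy–Schwarz inequality give $|\partial V(e^\gamma)/\partial\gamma_a|\le C|s|$. In case (i), therefore, $\widehat V_{\hat\gamma}-\widehat V_{\gamma^*}=o_p(n^{-1})$. By (A.9), $\widehat Y_{\hat\gamma}-\widehat Y_{\gamma^*}=o_p(n^{-1/2})$. Theorem 4.1 now proves (i).

For (ii), combine (A.8), (A.9) and $E_dD(p^{\gamma^*})=0$ to obtain
$$E_d|D(e)-D(e^{\gamma^*})|\le E_d\{R\,\widetilde E|\gamma-\gamma^*|^{1/2}\}=o(n^{1/2}).$$
The rest is as in (i).

For (iii), put $F_\gamma=\log Z_\gamma-E_d\log Z_\gamma$. For $i\in s$ we have $\Delta_iF_\gamma=\log p_i^\gamma$, so (A.6) gives $A^2:=\sum_i(\Delta_iF_\gamma)^2\le C|s|^{3/2}$. Applying (A.19) to $|F_\gamma|^{q/2}$ yields
$$E_d|F_\gamma|^q\le(E_d|F_\gamma|^{q/2})^2+CE_d\{A^2(|F_\gamma|+A)^{q-2}\}.$$
Starting from (A.19) for $F_\gamma$ and inducting over $q=4,8,\dots$, we get $\|F_\gamma\|_q\le Cn^{3/4}$.

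By (R.1) and (R.3), $\operatorname{dist}(\gamma,\gamma')\le C|\gamma-\gamma'|$. Using (A.10) and a grid of spacing $n^{-2}$, we obtain
$$E_d\sup_\gamma|F_\gamma|\le Cn^{3/4+2k/q}=o(n^{4/5})\qquad\text{for }q>40k.$$
The tempered distribution thus approaches, in total variation and in probability, the nonrandom distribution proportional to $\exp(n^{-4/5}E_d\log Z_\gamma)\lambda(d\gamma)$. Take $\gamma^*$ to be the mean of the latter. $\square$

**Proof of Theorem 5.1.** Let $E_h$ average over $s_h$, let $\Delta_l$ now denote the difference on deleting $s_l$, and put $R_h=\sum_{i\in s_h}\omega_i'(Y_i-\tilde Y_i)$. Then
$$n(\widetilde Y-\overline Y)=\sum_h(1-E_h)R_h,$$
which has mean zero. The operators $1-E_h$ are commuting orthogonal projections, and $(1-E_l)R_h=(1-E_l)\Delta_lR_h$. Hence
$$n^2\operatorname{Var}_d\widetilde Y\le\sum_hE_dR_h^2+\sum_{h\ne l}E_d(\Delta_lR_h)^2.$$
Only nonempty blocks contribute, and the first sum is at most $Cn$.

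Let $A_h$ be the reciprocal likelihood of block $h$, normalized to have posterior mean one. Put $f_h=\sum_{i\in s_h}\omega_i'\psi'(\theta_i)$, where $\psi'=\sigma$ in case (i), and put $\chi_h=(f_h-\langle f_hA_h\rangle)A_h$. Then
$$\Delta_lR_h=\operatorname{Cov}(\chi_h,A_l)/\langle A_hA_l\rangle.$$
In both cases the denominator is bounded below, and $\chi_h$ and $A_l$ have bounded variances.

In case (ii), the marginal prior of $\theta_s$ is log-concave, so its posterior is uniformly strongly log-concave. The $\chi_h$ are uniformly Lipschitz functions of disjoint sets of coordinates. The Brascamp–Lieb inequality gives $\operatorname{Var}(\sum v_h\chi_h)\le C|v|^2$. By duality, $\sum_{h\ne l}(\Delta_lR_h)^2\le C$ for each $l$. Summing over the nonempty blocks proves (ii).

In case (i), $(\partial_i\chi_h)^2/W_i\le CA_h^2a_i/p_i$ for $i\in s_h$. By (A.4) and duality, the blocks in which all $p_i\ge\eta$ contribute at most $C/\eta$. Every other block contributes at most $C$. Thus $\sum_{h\ne l}(\Delta_lR_h)^2\le C\Lambda$, and (A.16) completes the proof. $\square$
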